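# STOCHASTIC GENERALIZED GRADIENT METHOD WITH GROWING AVERAGING WINDOWS FOR LIPSCHITZ PROBLEMS ON CLOSED SETS

Claude

*Autonomous unpublished manuscript*

## 1. LIPSCHITZ STOCHASTIC PROGRAMMING PROBLEMS

We return to the problem studied by Ermol'ev and Norkin [1]:

$$\text{minimize } [F(x)=\mathbf E f(x,\theta)] \tag{1}$$

subject to

$$x\in X\subset R^n. \tag{2}$$

Here $\theta$ is a random element with distribution $P$, the function $F$ is Lipschitz, and $X$ is nonempty and closed. We call a point stationary if it belongs to

$$X^*=\{x\in X\mid 0\in\partial F(x)+N_X(x)\}, \tag{3}$$

where $\partial F$ is the Clarke subdifferential [2] and $N_X$ is the limiting normal cone [3], which is not convexified. Every local minimizer lies in $X^*$.

The method of [1] moves along an average of stochastic gradients $\xi^i$ and projects the result onto $X$:

$$x^0\in X,\qquad x^{k+1}\in\Pi_X(x^k-\rho_ks^k), \tag{4}$$

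$$s^k=\frac1{n_k}\sum_{i=r_k}^k\xi^i,\qquad n_k=k-r_k+1,\quad 0\le r_k\le k. \tag{5}$$

The main result there, [1, Theorem 5.1], concerns a generalized differentiable $F$ and a compact set $X=\{\psi\le0\}$, where $\psi$ is generalized differentiable and has no zero generalized gradient on $\{\psi=0\}$. The vectors $\xi^k$ are bounded and conditionally unbiased, the windows satisfy $n_k\le m$, and the steps decrease and satisfy

$$\sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2<\infty. \tag{6}$$

Almost surely, the limit points with the least value of $F$ are then stationary in a convexified sense, weaker than (3), and the limit values of $F(x^k)$ fill an interval of stationary values. Convergence of $F(x^k)$ and stationarity of all limit points are obtained under the further assumption that the stationary values contain no interval. This is now called the Sard condition.

Later work has largely kept these restrictions. Davis, Drusvyatskiy, Kakade, and Lee [4] treat stratifiable data, for which a chain rule and the Sard condition hold, and use convexified normals. Ruszczyński [5] assumes generalized differentiability, a convex $X$, and the Sard condition. Bolte, Le, and Pauwels [6] extend the unconstrained theory to path-differentiable functions; without the Sard condition they obtain stationarity of the essential limit points only. Ríos-Zertuche [7] shows that other limit points of the plain subgradient method can indeed be nonstationary. Gradient sampling [8] avoids the Sard condition by using exact function values.

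Finite-time bounds for one approximately stationary point are known under second-moment assumptions, for Lipschitz $F$ with convex $X$ [9] and for smooth $F$ with nonconvex regularizers [10]. Dependent samples are usually treated through the Poisson equation [11], mixing rates [12], or a limiting dynamical system [13]. The last approach again calls for a Sard-type condition.

We keep the recursion (4), (5), let the windows grow, and compute $\xi^k$ at the displaced point

$$\tilde x^k=x^k+\delta_k\zeta^k, \tag{7}$$

where the $\zeta^k$ are independent and uniform on the closed unit ball $B$. A random displacement also appears in [1, Remark 4.2]. Here its radius must dominate the sum of the steps in the window:

$$\sum_k\rho_k=\infty,\qquad\delta_k\downarrow0,\qquad\frac{T_k}{\delta_k}\to0,\quad\text{where }T_k=\sum_{i=r_k}^k\rho_i. \tag{8}$$

Throughout, $x^0$, $\rho_k>0$, $\delta_k>0$, and $r_k$ are deterministic, and the nearest point in (4) is chosen as a measurable function of the past.

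We prove that, almost surely, **$F(x^k)$ converges and every limit point of $\{x^k\}$ belongs to $X^*$**, in each of the following two settings.

- The set $X$ is closed, $F$ is Lipschitz and bounded below on $X$, the $\xi^k$ are conditionally unbiased with bounded second moments, and $\sum\rho_k/n_k<\infty$ (Theorem 5.1). Suitable windows and radii exist for every step sequence satisfying (6).
- The set $X$ is compact, the Lipschitz constant of $f(\cdot,\theta)$ is merely integrable, and the samples are i.i.d. or come from any positive Harris recurrent Markov chain with invariant law $P$ that does not depend on $x$ (Theorem 6.1). No variance and no mixing rate are assumed. Here $r_k=\lfloor k/2\rfloor$ and the steps are nonincreasing, so that (8) forces $\rho_k=o(1/k)$.

Neither result needs generalized differentiability, a constraint qualification, or the Sard condition. We know of no earlier theorem with this conclusion in either setting. The price is that the windows are unbounded and that samples are taken up to a distance $\delta_k$ outside $X$. We claim no rate of convergence.

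The combination of smoothing and gradient averaging is due to Gupal [14]; see also [15, 16]. Minimization through a changing sequence of functions goes back to [17]. The descent inequality for nonconvex projections is standard [18], and the truncation in Section 6 is Kolmogorov's. Two further observations allow us to dispense with the Sard condition. First, the error caused by outdated gradients is absorbed by the descent, whatever the set $X$. Second, the truncation bias may decay arbitrarily slowly, but it is the gradient of a function whose total variation in $k$ is finite, so it can be included in the Lyapunov function.

Section 2 shows that the conclusion can fail for bounded windows and for samples that are only ergodic. Section 3 collects the analytic tools. Section 4 proves a deterministic convergence theorem, and Sections 5 and 6 derive the two stochastic results from it.

## 2. EXAMPLES OF NONSTATIONARY LIMIT POINTS

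### 2.1. Bounded Windows on a Branching Set

Let $n_k\le m$, $\rho_k\to0$, and $\rho_k\le2\rho_{k+1}$. Take $a\ge14m\sup_k\rho_k$. Let $X\subset R^2$ consist of three segments issuing from the origin: two arms ending at $(\pm a,a/2)$ and a stem ending at $(0,-a)$.

Let $f(x,\theta)=x_2+\theta x_1$, where $\theta=7(2m-1)$ with probability $1/(2m)$ and $\theta=-7$ otherwise. Then $F(x)=x_2$. The cone $N_X(0)$ is the union of the three lines perpendicular to the segments, and $X^*=\{(0,-a)\}$.

Take $x^0=0$ and independent samples. The displacement (7) has no effect, since $f$ is linear in $x$. An average of at most $m$ values of $\theta$ has absolute value between $7$ and $14m$, so $s^k=(t_k,1)$ with $7\le|t_k|\le14m$.

If $x^k$ is on an arm, then $x^{k+1}$ is on an arm, or on the stem at depth at most $\rho_k$. Suppose that $x^k$ is on the stem at depth at most $\rho_{k-1}$. Then $x^k-\rho_ks^k=(u,-h)$ with $7\rho_k\le|u|\le a$ and $0<h\le3\rho_k$. Its distance to the stem is at least $|u|$, and its distance to $(u,|u|/2)\in X$ is $|u|/2+h<|u|$. Thus $x^{k+1}$ is on an arm.

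Consequently, on every sample path, no limit point is stationary.

### 2.2. A Problem with a Regular Constraint

A failure is also possible under the hypotheses of [1, Theorem 5.1]. In $R^3$ let

$$F(x)=x_3+3|x_1+x_2|,\qquad\psi(x)=\max\{-x_3-|x_1|,\ \|x\|^2-4\},\qquad X=\{\psi\le0\}.$$

The subgradients of the first term of $\psi$ have third coordinate $-1$, and $x_3\le0$ where both terms vanish. Hence $0\notin\partial\psi(x)$ when $\psi(x)=0$.

Use $n_k=1$, $\xi^k=\nabla F(x^k)$, and $\rho_k=1/(k+4)$. Put

$$a_k=\frac2{k+3},\qquad b_k=3\sum_{i\ge0}(-1)^i\rho_{k+i}>0,\qquad x^k=\big((-1)^ka_k,\ (-1)^kb_k,\ -a_k\big).$$

We have $\rho_k<a_k<3\rho_k$, $a_{k+1}=2\rho_k$, and $b_k+b_{k+1}=3\rho_k$. Therefore

$$x^k-\rho_k\xi^k=\big((-1)^{k+1}(3\rho_k-a_k),\ (-1)^{k+1}b_{k+1},\ -a_k-\rho_k\big),$$

and the projection of this point is $x^{k+1}$. The method converges to the origin. However, $\partial F(0)=\{(t,t,1)\mid|t|\le3\}$, while $N_X(0)$ consists of the two rays through $(\pm1,0,-1)$. Thus $0\notin X^*$.

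### 2.3. Ergodic Samples without Regeneration

Fix any parameters satisfying (8). Then $r_k\to\infty$, and so $w_k=4T_k+\delta_{r_k}\to0$. Choose $a>0$ and $0=K_0<K_1<\dots$ such that $3w_k<2^{-j-2}a$ for $k\ge K_j$. Put $X=[-a,a]$, $x^0=a$, $I_j=[2^{-j-1}a,2^{-j}a]$, and

$$f(x,\theta)=x+3\sum_{j\ge0}\theta^{(j)}\operatorname{dist}(x,R\setminus I_j),\qquad\theta^{(j)}=\pm1.$$

The construction is in the spirit of the counterexamples to uniform laws for subdifferentials in [19].

Let the coordinates $\theta_k^{(j)}$ be independent stationary two-state chains, the $j$th changing sign with probability $2^{-j-2}/K_{j+1}$ at each step. Then $\{\theta_k\}$ is stationary and ergodic, $f$ is 4-Lipschitz in $x$, $F(x)=x$, and $X^*=\{-a\}$. Take $\xi^k=f'(\tilde x^k,\theta_k)$.

With probability at least $1/2$, every coordinate $j$ keeps its initial sign up to time $K_{j+1}$. Until then $f$ has slope $-2$ on one fixed half of $I_j$. Let $C_j$ be the closed middle third of that half.

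For $K_j\le k<K_{j+1}$ a step is shorter than $C_j$. Moreover, if $x^k\in C_j$, all sample points of the window lie inside that half, so $s^k=-2$. Hence $x^k\ge\min C_j$ implies $x^{k+1}\ge\min C_j$. By induction $x^k>0$ for all $k$, and no limit point is stationary.

## 3. AVERAGED FUNCTIONS AND NORMAL CONES

We write $\operatorname{Lip}h$ for the Lipschitz constant of $h:R^n\to R$, and set $U=X+\delta_0B$.

**Definition 3.1.** For a Lipschitz function $h$ and $\delta\ge0$, let

$$S_\delta h(x)=\mathbf Eh(x+\delta\zeta),\qquad\partial_\delta h(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial h(y),$$

where $\zeta$ is uniform on $B$.

The set $\partial_\delta h(x)$ is compact. For $\delta>0$ the function $S_\delta h$ is continuously differentiable, and $\nabla S_\delta h(x)$ is the mean of $\nabla h$ over $x+\delta B$. In particular, $\nabla S_\delta h(x)\in\partial_\delta h(x)$ and $\|\nabla S_\delta h(x)\|\le\operatorname{Lip}h$. By the divergence theorem,

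$$\nabla S_\delta h(x)=\frac n\delta\,\mathbf E[h(x+\delta u)u], \tag{9}$$

with $u$ uniform on the unit sphere. We also need the following standard estimates.

**LEMMA 3.1.** If $\operatorname{Lip}h\le\ell$ and $0<\delta\le\delta'$, then

$$|S_\delta h-h|\le\ell\delta,\qquad|S_{\delta'}h-S_\delta h|\le\ell(\delta'-\delta), \tag{10}$$

$$\|\nabla S_\delta h(x)-\nabla S_\delta h(y)\|\le n\ell\|x-y\|/\delta, \tag{11}$$

$$\|\nabla S_{\delta'}h(x)-\nabla S_\delta h(x)\|\le2n\ell(1-\delta/\delta'). \tag{12}$$

**Proof.** The bounds (10) follow from the definition. For (11) we may assume that $t=\|x-y\|/(2\delta)<1$. The two balls share a ball of radius $(1-t)\delta$, so the means of $\nabla h$ over them differ by at most $2\ell(1-(1-t)^n)\le2n\ell t$. In (12) the means differ by at most $2\ell(1-(\delta/\delta')^n)$. Q.E.D.

The mapping $N_X$ has a closed graph, and $z-x\in N_X(x)$ whenever $x\in\Pi_X(z)$; see [3, Chapter 6].

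**LEMMA 3.2.** If $y\in X\setminus X^*$, there is $\varepsilon>0$ such that $\|g+\nu\|\ge\varepsilon$ for all $g\in\partial_{2\varepsilon}F(y)$, $x\in X\cap(y+2\varepsilon B)$, and $\nu\in N_X(x)$.

**Proof.** Otherwise there are $g_j\in\partial_{2/j}F(y)$, $x_j\to y$, and $\nu_j\in N_X(x_j)$ with $g_j+\nu_j\to0$. Along a subsequence, $g_j\to g$. Since $\partial F$ is upper semicontinuous with compact convex values, $g\in\partial F(y)$. Since $N_X$ has a closed graph, $-g\in N_X(y)$. Thus $y\in X^*$, a contradiction. Q.E.D.

**LEMMA 3.3.** For the recursion (4), the vectors $v^k=(x^{k+1}-x^k)/\rho_k$ satisfy

$$\langle s^k,v^k\rangle\le-\tfrac12\|v^k\|^2,\qquad-s^k-v^k\in N_X(x^{k+1}). \tag{13}$$

**Proof.** The point $x^{k+1}$ is no farther from $x^k-\rho_ks^k$ than $x^k$ is. Hence $\|v^k+s^k\|\le\|s^k\|$, which is the first relation. The second is the normality of $x^k-\rho_ks^k-x^{k+1}$. Q.E.D.

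**Remark 3.1.** If $X$ is compact, it is enough in what follows that the functions be Lipschitz on a closed ball containing $U$ in its interior. Composing them with the projection onto this ball changes neither the method nor $X^*$.

## 4. DETERMINISTIC AVERAGED GRADIENT METHOD WITH PROJECTION ONTO A CLOSED SET

We first isolate the part of the argument that concerns a single sample path. Let $f_0,f_1,\dots$ be functions on $R^n$ with $\operatorname{Lip}f_i\le\ell_i<\infty$. Consider (4) with

$$s^k=\frac1{n_k}\sum_{i=r_k}^k\nabla S_{\delta_i}f_i(x^i)+\eta^k, \tag{14}$$

and assume that

$$\Lambda=\sup_k\frac1{n_k}\sum_{i=r_k}^k\ell_i<\infty,\qquad\sum_k\rho_k\|\eta^k\|^2<\infty. \tag{15}$$

Let $F_k=n_k^{-1}\sum_{i=r_k}^kf_i$. We compare $F_k$ with $F$ through intermediate Lipschitz functions $G_k$ and numbers $c_k\to1$, which are required to satisfy

$$\operatorname{Lip}(G_k-F)\to0,\qquad\sup_U|G_k-F|\to0,\qquad\sum_k\sup_U|G_{k+1}-G_k|<\infty, \tag{16}$$

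$$\sum_k\rho_ke_k^2<\infty,\quad\text{where }e_k=\sup_{x\in X}\|\nabla S_{\delta_k}(F_k-c_kG_k)(x)\|. \tag{17}$$

No rate is imposed on the convergence of $G_k$ or $c_k$.

**THEOREM 4.1.** Let $X$ be closed, and let $F$ be Lipschitz and bounded below on $X$. Suppose that $\{x^k\}$ satisfies (4), (14), that (8) and (15) hold, and that there exist Lipschitz functions $G_k$ and numbers $c_k\to1$ with the properties (16), (17). Then $F(x^k)$ has a finite limit, and every limit point of $\{x^k\}$ belongs to $X^*$. If $X$ is compact, the limit points form a nonempty connected set and $\operatorname{dist}(x^k,X^*)\to0$.

The Lyapunov function will be $H_k=S_{\delta_k}G_k$. The key estimate concerns the error

$$d^k=s^k-c_k\nabla H_k(x^k).$$

**LEMMA 4.1.** Under the assumptions of Theorem 4.1, for every $\gamma>0$ there is $C_\gamma<\infty$ such that

$$\sum_{k\le K}\rho_k\|d^k\|^2\le C_\gamma+\gamma\sum_{k\le K}\rho_k\|v^k\|^2\quad\text{for all }K. \tag{18}$$

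**Proof.** Put

$$b_k=1-\frac{\delta_k}{\delta_{r_k}},\qquad u_k=\frac1{\delta_k}\sum_{j=r_k}^{k-1}\rho_j\|v^j\|.$$

For $r_k\le i\le k$, inequalities (12) and (11) give

$$\|\nabla S_{\delta_i}f_i(x^i)-\nabla S_{\delta_k}f_i(x^k)\|\le2n\ell_ib_k+n\ell_iu_k.$$

Averaging over the window, we find

$$\|d^k\|\le\|\eta^k\|+e_k+2n\Lambda b_k+n\Lambda u_k. \tag{19}$$

Let $\kappa_j=\sup_{k>j}T_k/\delta_k$, so that $\kappa_j\downarrow0$, and let $W_j=\{k>j\mid r_k\le j\}$. The set $W_j$ is finite, because $T_k\ge\rho_j$ on it and $T_k\to0$. If it is nonempty and $q$ is its largest element, then

$$\sum_{k\in W_j}\frac{\rho_k}{\delta_k}\le\frac1{\delta_q}\sum_{k=j+1}^q\rho_k\le\frac{T_q}{\delta_q}\le\kappa_j. \tag{20}$$

We have $b_k^2\le b_k\le\delta_k^{-1}\sum_{j=r_k}^{k-1}(\delta_j-\delta_{j+1})$. Changing the order of summation and using (20), we obtain

$$\sum_k\rho_kb_k^2\le\sum_j(\delta_j-\delta_{j+1})\kappa_j\le\kappa_0\delta_0. \tag{21}$$

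By the Cauchy–Schwarz inequality, $u_k^2\le T_k\delta_k^{-2}\sum_{j=r_k}^{k-1}\rho_j\|v^j\|^2$. In the same way,

$$\sum_{k\le K}\rho_ku_k^2\le\sum_{j<K}\rho_j\|v^j\|^2\sum_{k\in W_j}\frac{T_k}{\delta_k}\,\frac{\rho_k}{\delta_k}\le\sum_{j<K}\kappa_j^2\rho_j\|v^j\|^2. \tag{22}$$

Square (19), multiply by $\rho_k$, and sum. By (15), (17), (21), and (22), the left side of (18) is at most a constant plus $4n^2\Lambda^2\sum_{j<K}\kappa_j^2\rho_j\|v^j\|^2$. Only finitely many $j$ have $4n^2\Lambda^2\kappa_j^2>\gamma$, and we include their terms in $C_\gamma$. Q.E.D.

**Proof of Theorem 4.1.** Let $L$ be a common Lipschitz constant of $F$ and all the $G_k$.

$1^0$. Choose $k_0$ such that $1/2\le c_k\le2$ and $nL\rho_k/\delta_k\le1/8$ for $k\ge k_0$. This is possible since $\rho_k\le T_k$. By (13),

$$c_k\langle\nabla H_k(x^k),v^k\rangle=\langle s^k-d^k,v^k\rangle\le-\tfrac14\|v^k\|^2+\|d^k\|^2.$$

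By (11), $\nabla H_k$ is Lipschitz with constant $nL/\delta_k$. Therefore, for $k\ge k_0$,

$$H_k(x^{k+1})\le H_k(x^k)-\tfrac18\rho_k\|v^k\|^2+2\rho_k\|d^k\|^2+\frac{nL\rho_k^2}{2\delta_k}\|v^k\|^2.$$

By (10), on $X$ we have $|H_{k+1}-H_k|\le\alpha_k$, where

$$\alpha_k=\sup_U|G_{k+1}-G_k|+L(\delta_k-\delta_{k+1}),\qquad\sum_k\alpha_k<\infty.$$

Thus, for $k\ge k_0$,

$$H_{k+1}(x^{k+1})\le H_k(x^k)-\tfrac1{16}\rho_k\|v^k\|^2+2\rho_k\|d^k\|^2+\alpha_k. \tag{23}$$

$2^0$. By (10) and (16), $\sup_X|H_k-F|\to0$, so the numbers $H_k(x^k)$ are bounded below. Sum (23) and apply (18) with $\gamma=1/64$. This gives the first of the relations

$$\sum_k\rho_k\|v^k\|^2<\infty,\qquad\sum_k\rho_k\|d^k\|^2<\infty, \tag{24}$$

and (18) then gives the second.

By (23) and (24), the positive increments of $H_k(x^k)$ are summable. Since this sequence is bounded below, it converges, and so does $F(x^k)$. Also, $\|x^{k+1}-x^k\|^2=\rho_k\cdot\rho_k\|v^k\|^2\to0$.

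$3^0$. Suppose that a limit point $y$ is not in $X^*$, and take $\varepsilon$ from Lemma 3.2. Put $g^k=\nabla S_{\delta_k}F(x^k)$. Choose $k_1$ so that for $k\ge k_1$ we have $\delta_k\le\varepsilon$, $\|x^{k+1}-x^k\|\le\varepsilon$, and

$$\|g^k-c_k\nabla H_k(x^k)\|\le\operatorname{Lip}(G_k-F)+|c_k-1|L\le\varepsilon/2.$$

Let $\mathcal K=\{k\ge k_1\mid\|x^k-y\|\le\varepsilon\}$. For $k\in\mathcal K$ we have $g^k\in\partial_{2\varepsilon}F(y)$ and $\|x^{k+1}-y\|\le2\varepsilon$. Lemma 3.2 and (13) yield

$$\varepsilon\le\|g^k-s^k-v^k\|\le\varepsilon/2+z_k,\quad\text{where }z_k=\|d^k\|+\|v^k\|.$$

Hence $z_k\ge\varepsilon/2$ on $\mathcal K$. By (24),

$$\sum_{k\in\mathcal K}\rho_k\le\frac4{\varepsilon^2}\sum_k\rho_kz_k^2<\infty,\qquad\sum_{k\in\mathcal K}\|x^{k+1}-x^k\|\le\frac2\varepsilon\sum_k\rho_kz_k^2<\infty. \tag{25}$$

Since $y$ is a limit point, there is $k_2\in\mathcal K$ such that $\|x^{k_2}-y\|\le\varepsilon/2$ and the part of the second series in (25) with $k\ge k_2$ is at most $\varepsilon/2$. By induction, every $k\ge k_2$ belongs to $\mathcal K$. The first relation in (25) now contradicts $\sum\rho_k=\infty$.

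$4^0$. If $X$ is compact, the sequence is bounded and approaches the set of its limit points. That set is connected because $\|x^{k+1}-x^k\|\to0$. Q.E.D.

**Remark 4.1.** The projection enters only through (13). In all our theorems, $x^{k+1}$ may therefore be any local minimizer on $X$ of the distance to $x^k-\rho_ks^k$ that is no farther from this point than $x^k$ is.

## 5. STOCHASTIC METHOD WITH CONDITIONALLY UNBIASED GRADIENTS

Let $\{\mathcal F_k\}$ be a filtration such that $x^k$ is $\mathcal F_k$-measurable, $\zeta^k$ and $\xi^k$ are $\mathcal F_{k+1}$-measurable, and $\zeta^k$ is independent of $\mathcal F_k$. By Rademacher's theorem, $F$ is almost surely differentiable at $\tilde x^k$. Assume that

$$\mathbf E\{\xi^k\mid\mathcal F_k,\zeta^k\}=\nabla F(\tilde x^k),\qquad\mathbf E\|\xi^k\|^2\le\sigma^2<\infty, \tag{26}$$

$$\sum_k\rho_k/n_k<\infty. \tag{27}$$

**THEOREM 5.1.** Let $X$ be closed, and let $F$ be Lipschitz and bounded below on $X$. Let $\{x^k\}$ be generated by (4), (5), (7) under conditions (8), (26), (27). Then, almost surely, $F(x^k)$ has a finite limit and every limit point of $\{x^k\}$ belongs to $X^*$. If $X$ is compact, then almost surely the limit points form a connected set and $\operatorname{dist}(x^k,X^*)\to0$.

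**Proof.** Integrating (26) over $\zeta^k$ gives $\mathbf E\{\xi^k\mid\mathcal F_k\}=\nabla S_{\delta_k}F(x^k)$. Thus (14) holds with $f_i=F$ and

$$\eta^k=\frac1{n_k}\sum_{i=r_k}^k\big(\xi^i-\mathbf E\{\xi^i\mid\mathcal F_i\}\big).$$

The summands are orthogonal, so $\mathbf E\|\eta^k\|^2\le\sigma^2/n_k$. By (27), condition (15) holds almost surely. Conditions (16), (17) hold with $G_k=F$ and $c_k=1$, and Theorem 4.1 applies. Q.E.D.

The next lemma shows that no step sequence allowed in [1] is lost.

**LEMMA 5.1.** For every positive sequence $\{\rho_k\}$ satisfying (6), there are $r_k$ and $\delta_k$ satisfying (8) and (27).

**Proof.** Fix $t>0$. For large $k$ we have $\rho_k\le t<\rho_0+\dots+\rho_k$. Let $r_k(t)$ be the least $r$ with $\sum_{i=r}^k\rho_i\le t$, and let $n_k(t)=k-r_k(t)+1$. By minimality and the Cauchy–Schwarz inequality,

$$t^2\le2n_k(t)\sum_{i=r_k(t)-1}^k\rho_i^2.$$

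For fixed $i$, the steps $\rho_k$ with $k\ge i$ and $r_k(t)\le i+1$ add up to at most $\rho_i+t$. Summing over large $k$, we get

$$\sum_k\frac{\rho_k}{n_k(t)}\le\frac2{t^2}\sum_i\rho_i^2(\rho_i+t)<\infty.$$

Choose $k_1<k_2<\dots$ so that, for $t=1/j$, the terms with $k\ge k_j$ are defined and add up to at most $2^{-j}$. Set $r_k=r_k(1/j)$ for $k_j\le k<k_{j+1}$, and $r_k=0$ for $k<k_1$. Then (27) holds and $T_k\to0$. It remains to take $\delta_k=\sup_{i\ge k}\sqrt{T_i}$. Q.E.D.

For instance, if $\rho_k=(k+1)^{-\gamma}$ with $1/2<\gamma\le1$, one can use $n_k=\lceil\sqrt{k+1}\,\rceil$ and $\delta_k=(k+1)^{-a}$ with $0<a<\gamma-1/2$.

**Remark 5.1.** The problems of [1, Theorem 5.1] are covered, provided their stochastic gradients can be sampled near $X$. A generalized differentiable $F$ is locally Lipschitz, and its generalized gradient set equals $\{\nabla F\}$ almost everywhere [1, Section 3]. Hence the estimates used in [1], computed at $\tilde x^k$, satisfy (26). Under the regularity condition of [1], $N_X(x)$ is contained in the cone generated by $\partial\psi(x)$ when $\psi(x)=0$ [2, Section 2.4]. So $X^*$ is contained in the stationary set of [1]. Section 2.2 shows that the inclusion can be strict.

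**Remark 5.2.** Suppose that $F$ is Lipschitz and $\sup_{x\in U}\mathbf Ef(x,\theta)^2<\infty$, while $f(\cdot,\theta)$ may be discontinuous. With independent samples $\theta_k$ and independent directions $u^k$ uniform on the unit sphere, take

$$\xi^k=(n/\delta_k)f(x^k+\delta_ku^k,\theta_k)u^k.$$

By (9), the conditional mean is again $\nabla S_{\delta_k}F(x^k)$, and now $\mathbf E\|\eta^k\|^2=O(n_k^{-1}\delta_k^{-2})$. The proof of Theorem 5.1 applies with (27) replaced by $\sum\rho_k/(n_k\delta_k^2)<\infty$.

## 6. STOCHASTIC METHOD WITH DEPENDENT SAMPLES AND INTEGRABLE GRADIENTS

When the samples come from one run of a simulation, they are generally dependent and (26) is not available. We use the following model.

**Definition 6.1.** A sequence $\{\theta_k\}$ is *regenerative with stationary law $P$* if there are finite random integers $0\le\tau_1<\tau_2<\dots$ such that the cycles $Z_j=(\theta_{\tau_j},\dots,\theta_{\tau_{j+1}-1})$ have the following properties:

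- they are identically distributed, and $Z_j$ is independent of $(Z_1,\dots,Z_{j-2})$ for $j\ge3$;
- the mean length $\mu=\mathbf E(\tau_2-\tau_1)$ is finite;
- $\mathbf E\sum_{i=\tau_1}^{\tau_2-1}h(\theta_i)=\mu\int h\,dP$ for every measurable $h\ge0$.

Independent samples from $P$ satisfy this definition, as do cyclic or independently reshuffled passes through a finite data set. So does every positive Harris recurrent Markov chain on a countably generated state space, with invariant law $P$ and any initial distribution. For such a chain the splitting construction, on an enlarged probability space, gives one-dependent identically distributed cycles of finite mean length, together with the formula for $P$ [20, Section VII.3], [21].

Let $f$ be jointly measurable, and suppose that for a finite measurable function $\ell$,

$$\operatorname{Lip}f(\cdot,\theta)\le\ell(\theta),\qquad\int\big(|f(x^0,\theta)|+\ell(\theta)\big)\,dP<\infty. \tag{28}$$

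Let $g$ be jointly measurable, with $g(\cdot,\theta)=\nabla f(\cdot,\theta)$ Lebesgue almost everywhere for each $\theta$. The method uses one sample per iteration:

$$\xi^k=g(\tilde x^k,\theta_k),\qquad r_k=\lfloor k/2\rfloor. \tag{29}$$

It does not use the times $\tau_j$ and does not clip the gradients.

**THEOREM 6.1.** Let $X$ be compact and let (28) hold. Let $\{\theta_k\}$ be regenerative with stationary law $P$ and independent of $\{\zeta^k\}$. Let $\{x^k\}$ be generated by (4), (5), (7), (29), where $\rho_k$ is nonincreasing and (8) holds. Then, almost surely, $F(x^k)$ converges, the limit points of $\{x^k\}$ form a connected subset of $X^*$, and $\operatorname{dist}(x^k,X^*)\to0$.

For example, the choice

$$\rho_k=\frac1{(k+2)\ln(k+2)},\qquad\delta_k=\frac1{\sqrt{\ln(k+2)}}$$

is admissible for all such problems and sample sequences.

We shall verify the assumptions of Theorem 4.1 with $f_i=f(\cdot,\theta_i)$ and $\ell_i=\ell(\theta_i)$. Subtracting $f(x^0,\theta)$ changes $F$ by a constant and leaves the method unchanged, so we assume that $f(x^0,\theta)=0$. Below, $C$ denotes finite deterministic constants that do not depend on $j$ or $k$. Since $n_k\ge(k+1)/2$ and $n_k\rho_k\le T_k$, condition (8) gives

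$$\rho_k/\delta_k\le C/(k+1). \tag{30}$$

For the $j$th cycle define

$$\varphi_j=\sum_{i=\tau_j}^{\tau_{j+1}-1}f_i,\qquad Y_j=\sum_{i=\tau_j}^{\tau_{j+1}-1}(1+\ell_i).$$

The number $Y_j\ge1$ bounds both the length of the cycle and $\operatorname{Lip}\varphi_j$. Writing $Y=Y_1$, we have $\mathbf EY<\infty$ and $\mathbf E\varphi_j=\mu F$. Introduce the truncated quantities

$$\hat\varphi_j=\varphi_j\mathbf 1_{\{Y_j\le j\}},\qquad\Phi_j=\mathbf E\hat\varphi_j,\qquad V_j=\mathbf E\big[Y^2\mathbf 1_{\{Y\le j\}}\big],$$

$$M_j=\sum_{i=1}^j(\hat\varphi_i-\Phi_i),\qquad A_j=\|\nabla M_j\|_{L^{2n}(U)}.$$

Because the cycles are identically distributed, for $i\le j$ we have

$$\operatorname{Lip}(\Phi_j-\Phi_i)\le\mathbf E\big[Y\mathbf 1_{\{i<Y\le j\}}\big],\qquad\operatorname{Lip}(\Phi_j-\mu F)\le\mathbf E\big[Y\mathbf 1_{\{Y>j\}}\big]. \tag{31}$$

**LEMMA 6.1.** For $j\ge3$ put $Q_j=A_{j-2}^2+jV_j+Y_{j-1}^2+Y_j^2$. Almost surely, $Y_j\le j$ for all large $j$, and

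$$\sum_j\frac{Y_j^2}{j^2}<\infty,\qquad\sum_{j\ge3}\frac{Y_jQ_j}{j^3}<\infty. \tag{32}$$

**Proof.** Since $\sum_j\mathbf P\{Y_j>j\}\le\mathbf EY$, the first assertion follows from the Borel–Cantelli lemma. Next,

$$\sum_j\frac{V_j}{j^2}=\mathbf E\Big[Y^2\sum_{j\ge Y}j^{-2}\Big]\le2\,\mathbf EY. \tag{33}$$

Thus $\sum_jj^{-2}Y_j^2\mathbf 1_{\{Y_j\le j\}}$ has finite expectation, and the first series in (32) converges almost surely.

For $2\le p<\infty$, the space $L^p(U;R^n)$ has type 2. This means that independent centered random elements $\chi_i$ of this space satisfy

$$\mathbf E\Big\|\sum_i\chi_i\Big\|^2\le C\sum_i\mathbf E\|\chi_i\|^2;$$

see [22, Section 9.2]. Take $p=2n$ and $\chi_i=\nabla\hat\varphi_i-\nabla\Phi_i$. These elements are centered by Fubini's theorem, and $\mathbf E\|\chi_i\|^2\le CV_i$ because $U$ has finite volume. Those with even indices are independent, and so are those with odd indices. Treating the two groups separately, we obtain $\mathbf EA_j^2\le CjV_j$.

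The variable $Y_j$ is independent of $A_{j-2}$. Hence, by (33),

$$\mathbf E\sum_{j\ge3}\frac{Y_j(A_{j-2}^2+jV_j)}{j^3}\le C\sum_j\frac{V_j}{j^2}<\infty.$$

Once $Y_j\le j$, the remaining terms of the second series in (32) are at most $(Y_{j-1}^2+Y_j^2)/j^2$. They are summable by the first part of (32). Q.E.D.

**LEMMA 6.2.** Almost surely there exist Lipschitz functions $G_k$ and numbers $c_k\to1$ satisfying (16), (17).

**Proof.** The strong law of large numbers, applied to the even and odd cycles separately, gives $\tau_j/j\to\mu$. Fix a sample path on which this relation and Lemma 6.1 hold. For large $k$, let $J=J(k)$ and $I=I(k)$ be the numbers of the cycles containing the times $k$ and $r_k-1$, respectively. Then $J/k\to1/\mu$ and $I/k\to1/(2\mu)$. Put

$$G_k=\Phi_J/\mu,\qquad c_k=\mu(J-I)/n_k,$$

so that $c_k\to1$. For the finitely many remaining $k$, put $G_k=F$ and $c_k=1$.

The functions $\Phi_j$ and $F$ vanish at $x^0$. Therefore (31), multiplied by the diameter of $U$, also bounds the corresponding differences uniformly on $U$. The index $J(k)$ is nondecreasing and tends to infinity, and $\sum_j\mathbf E[Y\mathbf 1_{\{j<Y\le j+1\}}]\le\mathbf EY$. This proves (16).

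To prove (17), split the sum over the window as

$$n_kF_k=\sum_{j=I-1}^{J-2}\varphi_j+D_k,\qquad D_k=\sum_{i=\tau_{J-1}}^kf_i-\sum_{i=\tau_{I-1}}^{r_k-1}f_i.$$

Here $\operatorname{Lip}D_k\le Y_{I-1}+Y_I+Y_{J-1}+Y_J$. For large $k$ we have $\varphi_j=\hat\varphi_j$ for all $j\ge I-1$, and so

$$n_k(F_k-c_kG_k)=M_{J-2}-M_{I-2}+\sum_{j=I-1}^{J-2}(\Phi_j-\Phi_J)+D_k. \tag{34}$$

By (31), the sum over $j$ in (34) has Lipschitz constant at most

$$\sum_{j\ge1}\mathbf E\big[Y\mathbf 1_{\{j<Y\le J\}}\big]\le V_J.$$

Moreover, $V_J\le J\,\mathbf EY$, so $V_J^2\le CJV_J$. For $x\in X$ the ball $x+\delta_kB$ lies in $U$, and Hölder's inequality gives

$$\|\nabla S_{\delta_k}M_j(x)\|\le\operatorname{vol}(\delta_kB)^{-1/(2n)}A_j\le C\delta_k^{-1/2}A_j.$$

Apply $\nabla S_{\delta_k}$ to (34). Since $\delta_k\le\delta_0$, these estimates yield $n_k^2e_k^2\le C\delta_k^{-1}(Q_I+Q_J)$. By (30), for large $k$,

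$$\rho_ke_k^2\le C\,\frac{Q_{I(k)}+Q_{J(k)}}{(k+1)^3}. \tag{35}$$

A given $j$ equals $J(k)$ for at most $Y_j$ indices $k$, and equals $I(k)$ for at most $2Y_j$ indices. All these indices satisfy $k+1\ge\tau_j+1\ge j$. The sum of (35) over large $k$ is therefore at most $C\sum_jY_jQ_j/j^3$, which is finite by (32). Q.E.D.

**Proof of Theorem 6.1.** In view of Lemma 6.2, it remains to verify (15). The strong law for $\{Y_j\}$ shows that $(k+1)^{-1}\sum_{i\le k}\ell_i$ is almost surely bounded. Hence $\Lambda<\infty$.

Now condition on the entire sequence $\{\theta_i\}$. The $\zeta^i$ remain independent and uniform on $B$. The vectors $\xi^i-\nabla S_{\delta_i}f_i(x^i)$ are then martingale differences with second moments at most $\ell_i^2$, and $\eta^k$ in (14) is their average over the window. By (30),

$$\sum_k\rho_k\,\mathbf E\big\{\|\eta^k\|^2\mid\theta_0,\theta_1,\dots\big\}\le C\sum_k\frac1{(k+1)^3}\sum_{i\le k}\ell_i^2\le C\sum_i\frac{\ell_i^2}{(i+1)^2}.$$

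The $j$th cycle contributes at most $Y_j^2/j^2$ to the last series, and only finitely many terms precede the first cycle. By (32) the series converges almost surely. Thus $\sum_k\rho_k\|\eta^k\|^2<\infty$ almost surely, and Theorem 4.1 applies on almost every sample path. Q.E.D.

**Remark 6.1.** By Section 2.3, regeneration in Theorem 6.1 cannot be replaced by stationarity and ergodicity. This is so for every choice of parameters made in advance, even when $n=1$ and $\ell$ is bounded.
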